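# Sharp statistical and computational thresholds for a shared spiked subspace of growing rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Related high-dimensional datasets often share a spiked subspace while expressing it in different eigenvector bases. We determine when pooling a fixed number of such datasets reveals the subspace, in the proportional-growth regime and with a shared rank that grows sublinearly in the dimension. There are two thresholds, given by two norms of the same pooled signal. The first is the exact statistical threshold for weak recovery. Above the second, a polynomial-time spectral estimator succeeds without knowing the rank, the spikes or the bases. Below the second, for randomly rotated bases, every polynomial estimator of degree up to the cube root of the rank fails. The thresholds coincide for common principal components. They can differ for two datasets whose covariance matrices almost commute, and their ratio is unbounded as the number of datasets increases. Thus an unknown rotation inside the shared subspace leaves the statistical threshold unchanged, yet it can create a computational barrier.

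## 1 Introduction

Covariance matrices of related populations may have a subspace in common without having any eigenvector in common. The partially shared subspace (PSS) model of Yoon, Kim, Jung and Ahn (2026) is built on this observation. Its shared eigenvectors differ between datasets by an unknown rotation, which separates it from common principal components (Flury, 1984). The theory for that model concerns two datasets, a fixed rank, and spikes that are already visible in each dataset. Its authors ask what happens with several background datasets that share different aspects of the target.

Behind that question lies a more basic one. When does pooling reveal a shared subspace that no single dataset reveals, and what is lost by not knowing the rotations? At fixed rank, the rotations add only finitely many parameters, and recent work on multi-view models finds one threshold, attained by a spectral method. We show that this picture changes when the shared rank $r$ grows.

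Let $A_k$ be the $r\times r$ signal covariance of dataset $k$ on the shared subspace, and let $\alpha_k$ be its ratio of sample size to dimension. For a word $w=(k_1,\dots,k_m)$, put $A_w=A_{k_1}\cdots A_{k_m}$ and $\alpha_w=\alpha_{k_1}\cdots\alpha_{k_m}$. Two growth rates govern the problem:
$$
\rho_{\rm stat}=\lim_{m}\lim_{r}\Big\{\sum_{|w|=m}\alpha_w\frac{\|A_w\|_F^2}{r}\Big\}^{1/m},\qquad
\rho_{\rm alg}=\lim_{m}\lim_{r}\Big\{\sum_{|w|=m}\alpha_w\Big(\frac{\operatorname{tr}A_w}{r}\Big)^2\Big\}^{1/m}.\tag{1}
$$

First, we prove that the statistical threshold is $\rho_{\rm stat}=1$, for arbitrary spikes and rotations. The lower bound holds even if the $A_k$ are known, and the matching estimator does not use them.

Second, we locate the computational threshold at $\rho_{\rm alg}=1$. Above it, one polynomial-time estimator succeeds for all spikes and rotations. Below it, for randomly rotated bases, no polynomial of degree $r^{1/3}$ in the data correlates with the shared subspace. This is an unconditional theorem about polynomials. As usual, it is evidence rather than proof of hardness for all polynomial-time algorithms.

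Third, we show that rotation is what separates the thresholds. They agree when the $A_k$ commute, and an arbitrarily small departure from commutativity can separate them for two datasets. With many datasets, pooling can reduce the statistically necessary sample size by any prescribed factor while giving low-degree estimators almost nothing.

Section 2 sets up the model. Section 3 presents the estimators and the lower bounds, Section 4 compares the thresholds, and Section 5 concludes. The algorithm and all proofs are in the appendices.

#### Related work

*Shared subspaces.* Franks and Hoff (2019) and Yoon et al. (2026) allow the eigenvectors to vary within a shared subspace. Baharav et al. (2025) derive phase transitions for weighted pooling at fixed rank. Agterberg (2026) finds a statistical–computational gap, at the level of rates, for bounded rank and a diverging number of matrices whose signals may cancel in sign. Here the number of datasets is fixed, all signals are positive semidefinite, and both thresholds have exact constants.

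*Multi-view spiked models.* Reeves (2020) gives information-theoretic limits at fixed rank. The closest results to ours are the sharp spectral thresholds of Du, Hu and Lepsveridze (2026) for two views and of Yang, Sen and Lu (2026) for several Wigner views, with one spike per view. The threshold of Yang et al. is the norm of $\sum_kA_k\otimes A_k$ for rank-one $A_k$. Our pooled operator is a matrix-coefficient version of their linearized message-passing operators, and Du et al. also search over candidate parameters. The splitting of this norm into two cannot occur at fixed rank.

*Low-degree bounds and tensor norms.* We start from the cumulant bound of Schramm and Wein (2022); see Sohn and Wein (2025) for sharp thresholds in other models. We bound the cumulants by a tree formula, as in the loop vertex expansion of Rivasseau (2007). The exact constant comes from strong convergence of tensor products of random matrices. That property was proposed by Hayes (2022) and established by Belinschi and Capitaine (2022), Bordenave and Collins (2023), and Chen, Garza-Vargas and van Handel (2024). The comparison between the two norms behind (1) is classical in the theory of amenable operator algebras (Connes, 1976).

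#### Notations

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle U,U'\rangle=\operatorname{tr}U^\top U'$. For positive semidefinite tuples $A$ and $B$ of sizes $r$ and $d$, let
$$T_{A,B}(R)=\sum_k\alpha_kA_kRB_k,\qquad R\in\mathbb R^{r\times d}.$$
This is the positive semidefinite operator $\sum_k\alpha_kA_k\otimes B_k$. A GOE matrix of size $N$ has off-diagonal variance $1/N$. An event holds with high probability if its probability tends to one. Positive constants $c,C$ do not depend on the dimension and may change from line to line.

## 2 Spiked covariance model with a shared subspace of growing rank

### 2.1 Setup

We observe $K$ datasets $X_k\in\mathbb R^{p\times n_k}$. Given the parameters, all columns are independent, and those of $X_k$ have law $\mathcal N(0,\Sigma_k)$, where
$$
\Sigma_k=VA_kV^\top+\Delta_k+I_p .\tag{2}
$$
The columns of $V\in\mathbb R^{p\times r}$ span the shared subspace, and $\Delta_k$ is the distinct component. Put $S_k=X_kX_k^\top/n_k$ and $\alpha_k=n_k/p$.

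**Assumption 1.** The number $K$ is fixed, each $\alpha_k$ has a limit in $(0,\infty)$, $r\to\infty$, and $r(\log p)^3/p\to0$. The entries of $V$ are i.i.d. $\mathcal N(0,1/p)$. The tuple $A=(A_1,\dots,A_K)$ is deterministic or independent of $V$, and each $\Delta_k$ is deterministic of rank $o(r)$. All $A_k$ and $\Delta_k$ are positive semidefinite with norm at most a constant $b$.

In limiting expressions, $\alpha_k$ denotes its limit. The shared subspace is uniformly distributed, and $\|V^\top V-I_r\|\to0$ in probability. Asymptotically, then, the eigenvalues of $I_r+A_k$ are the shared spikes of dataset $k$, and the eigenvectors of $A_k$ specify its rotation. A singular $A_k$ describes a dataset that sees only part of the subspace.

Let $P$ be the projection onto the span of $V$. We measure the accuracy of a matrix $\hat P$ by
$$\operatorname{cor}(\hat P)=\frac{\langle \hat P,P\rangle}{\|\hat P\|_F\|P\|_F},\qquad \operatorname{cor}(0)=0.$$
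An estimator achieves *weak recovery* if, for some $c>0$, $\operatorname{cor}(\hat P)\ge c$ with high probability.

### 2.2 Two measures of pooled signal strength

**Assumption 2.** For every word $w$, $r^{-1}\operatorname{tr}A_w$ converges in probability to a constant.

Every bounded deterministic sequence satisfies this along a subsequence. By the Gelfand–Naimark–Segal construction, the limits equal $\tau(a_w)$ for positive elements $a_1,\dots,a_K$ of a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$. Let $L^2(\mathcal M)$ have inner product $\tau(x^*y)$, and define $\mathcal L(x)=\sum_k\alpha_ka_kxa_k$.

**Lemma 1.** *The limits in (1) exist. For any such $\mathcal M$,*
$$
\rho_{\rm alg}=\Big\|\sum_k\alpha_k\,a_k\otimes a_k\Big\|_{L^2(\mathcal M)\otimes L^2(\mathcal M)}\ \le\ \|\mathcal L\|_{L^2(\mathcal M)}=\rho_{\rm stat}.
$$

For one dataset both numbers equal $\alpha_1\|a_1\|^2$, and the value one is the usual phase transition (Baik, Ben Arous and Péché, 2005; Paul, 2007). In general $\rho_{\rm alg}\ge\max_k\alpha_k\|a_k\|^2$.

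## 3 Recovering the shared subspace

### 3.1 Asymptotics of pooled operators

For a positive semidefinite tuple $B$ of size $d$, define a symmetric operator on $\mathbb R^{p\times d}$ by
$$
\mathcal H_B(U)=U\Big(I_d+\sum_k\alpha_kB_k\Big)-\sum_k\alpha_kS_k\,U\,B_k(I_d+B_k)^{-1}.\tag{3}
$$
For $d=1$, its lowest eigenvectors are the principal components of a weighted pooled covariance matrix. Larger $d$ replaces the pooling weights by matrices.

Write $X_k=VA_k^{1/2}Z_k+\Delta_k^{1/2}Z_k'+\sqrt p\,W_k$, where $Z_k$, $Z_k'$ and $\sqrt p\,W_k$ are independent standard Gaussian matrices. Let $\mathcal H^S_B$ be (3) computed without the distinct term, and let $\mathcal H^0_B$ be (3) computed from the noise term alone. Noise produces essentially no negative directions.

**Lemma 2.** *Suppose Assumption 1 holds.*

*(i) If $B$ is deterministic, $\max_k\|B_k\|\le\beta$ and $d(\log p)^3\le p$, then for large $p$, with probability at least $1-2/p$,*
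$$\mathcal H^0_B\succeq-C\sqrt\beta\,\{d(\log p)^3/p\}^{1/4}.$$

*(ii) Uniformly over tuples with $0\preceq B_k\preceq bI_r$ and over $U\in\mathbb R^{p\times r}$ with $\|U\|\le1$, we have $\langle U,\mathcal H_B^0U\rangle\ge-o_P(r)$.*

The signal produces negative directions when $T_{A,B}$ exceeds one and $T_{B,B}$ stays below one.

**Lemma 3.** *Suppose Assumption 1 holds, and fix $\beta$ and $m\ge1$. For each positive semidefinite tuple $B$ with norms at most $\beta$, there is a random linear map $R\mapsto U(R)$ from $\mathbb R^{r\times d}$ to $\mathbb R^{p\times d}$ with the following properties. With high probability, uniformly in $B$ and $R$, we have $\|U(R)\|\le C_m\|R\|$, $\|U(R)\|_F\le C_m\|R\|_F$, and*
$$
\langle U(R),\mathcal H^S_BU(R)\rangle\le\{1+o(1)\}\|R\|_F^2-\langle R,T_{A,B}R\rangle+C\operatorname{tr}T_{B,B}^m(R^\top R),
$$
*where $C$ does not depend on $m$.*

A negative direction must overlap the signal. Let $P^+$ project onto the span of $V$ and the ranges of all $\Delta_k$, so that $P^+-P$ is a projection of rank $o(r)$. The quadratic forms of $\mathcal H_B$ and $\mathcal H_B^0$ agree at $U_\perp=(I_p-P^+)U$. Hence
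$$
\langle U,\mathcal H_BU\rangle\ge\langle U_\perp,\mathcal H^0_BU_\perp\rangle-2\|\mathcal H_B\|\,\|U\|_F\|P^+U\|_F.\tag{4}
$$

### 3.2 The statistical threshold

A suitable choice of $B$ is a multiple of $A$, which is unknown. We therefore let $(\hat B,\hat U)$ minimize $\langle U,\mathcal H_BU\rangle$ over the set in Lemma 2(ii), and put $\hat P_{\rm full}=\hat U\hat U^\top$. This estimator uses only the data, $r$ and $b$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\rho_{\rm stat}<1$, then $\mathbb E\operatorname{cor}(\hat P)^2\to0$ for every estimator, even one that knows $A$ and the $\Delta_k$.*

*(ii) If $\rho_{\rm stat}>1$, then $\hat P_{\rm full}$ achieves weak recovery.*

The rotations contain $O(r^2)$ parameters, whereas the subspace contains about $pr$. This is why ignorance of them does not move the threshold.

### 3.3 Polynomial-time estimation

A search over tuples of size $r$ is expensive. Algorithm 1 in Appendix A instead tries a short list of small tuples $B$ and selects one by the number and size of its negative eigenvalues.

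**Theorem 5.** *Under Assumptions 1 and 2, if $\rho_{\rm alg}>1$, then Algorithm 1 achieves weak recovery. It runs in polynomial time and uses none of $r$, $b$, $A$ or the $\Delta_k$.*

The tuple that makes the proof work is a finite-dimensional compression of the limiting operators $a_k$. It contains no information about the realized rotations.

### 3.4 The computational threshold

A computational lower bound needs random rotations, since fixed ones could be built into the estimator. Call a real function $g$ *admissible* if $g(x)=\int e^{i\omega x}\hat g(d\omega)$ with $\int e^{|\omega|}|\hat g|(d\omega)<\infty$. Trigonometric polynomials are admissible, so admissible functions are dense in the continuous functions on any compact interval.

**Assumption 3.** For a fixed integer $q$ dividing $r$,
$$A_k=\sum_iE_{ki}\otimes g_i(G_{l_i}).$$
Here the sum is finite and fixed, the $E_{ki}$ are real symmetric $q\times q$ matrices, the $g_i$ are admissible, and $G_1,G_2,\dots$ are independent GOE matrices of size $r/q$.

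The main example is $A_k=g_k(G_k)$ with $g_k\ge0$. The shared bases then differ by independent uniform rotations, as in the simulations of Yoon et al. (2026), and $g_k$ sets the distribution of the spikes. The general form also permits dependent rotations. Assumption 3 implies Assumption 2, with free semicircular elements in place of the $G_l$.

**Theorem 6.** *Suppose Assumptions 1 and 3 hold and $\rho_{\rm alg}<1$. For all large $p$, every $p\times p$ matrix $f$ whose entries are polynomials of degree at most $r^{1/3}$ in the data satisfies*
$$
\frac{\mathbb E\langle f,P\rangle}{\{\mathbb E\|f\|_F^2\}^{1/2}\,\|P\|_F}\le C\sqrt{\frac rp},\qquad\text{and hence}\qquad \mathbb E\|f-P\|_F^2\ge r\Big(1-\frac{C^2r}{p}\Big).
$$

The identity matrix already has correlation $\sqrt{r/p}$. Low-degree estimators therefore improve on ignoring the data by at most a constant factor in correlation. When $r$ is a power of $p$, so is the permitted degree.

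## 4 Comparison of the two thresholds

With equal sample sizes, both strengths are proportional to $\alpha=n_k/p$. Any strict inequality between them thus gives an interval of sample sizes in which recovery is possible but low-degree estimators fail.

**Theorem 7.** *(i) If the $a_k$ commute, then $\rho_{\rm alg}=\rho_{\rm stat}=\|\sum_k\alpha_ka_k^2\|$.*

*(ii) Let $K=2$ and $\alpha_1=\alpha_2$. There are positive definite pairs $(A_1,A_2)$ satisfying Assumption 3, arbitrarily close in operator norm to a fixed commuting model, for which $\rho_{\rm alg}<\rho_{\rm stat}$.*

*(iii) Let $A_k=g(G_k)$ with $g\ge0$, and let $\alpha_k=\alpha$. With $\mu_i=\tau(a_1^i)$ and $\beta=\|a_1\|$,*
$$
K\mu_1^2\le\frac{\rho_{\rm alg}}\alpha\le\big(\sqrt K\mu_1+\sqrt{\beta\mu_1}+\beta\big)^2,\qquad
K\mu_2\le\frac{\rho_{\rm stat}}\alpha\le\big(\sqrt{K\mu_2}+\beta\big)^2 .
$$

In (iii), the ratio $\rho_{\rm stat}/\rho_{\rm alg}$ tends to $\mu_2/\mu_1^2$ as $K$ increases. Every nonconstant spike profile therefore produces a gap for all sufficiently large fixed $K$.

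The gap can be arbitrarily large when each dataset sees a different small part of the subspace. Fix $M>1$, and take $g(x)=e^{-x^2/t}$ and $K=\lceil M/\mu_2\rceil$. Then $\beta=1$, and $\mu_1$ and $\mu_2$ are both of order $\sqrt t$. As $t\downarrow0$, $\rho_{\rm alg}/\alpha\to1$ while $\rho_{\rm stat}/\alpha\ge M$. Any ratio $n_k/p>1/M$ suffices statistically. Low-degree estimators need almost $p$ observations per dataset, as many as if there were no background data.

## 5 Discussion

We have located the statistical threshold and the low-degree threshold for a shared subspace of growing rank, and have shown that a polynomial-time estimator attains the second. The passage from common eigenvectors to a common subspace can therefore change the computational nature of the problem.

The results are asymptotic and concern weak recovery. They do not give the optimal risk above the thresholds or cover the critical values, and we have not tuned Algorithm 1 for finite samples. For independent uniform rotations, the smallest $K$ that permits a gap is also open. Simple formulas seem unlikely in that case: for signed semicircular $a_k$, the two sums in (1) are the semi-meander and meander polynomials of Di Francesco, Golinelli and Guitter (1997).

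## Appendix A. Algorithm for shared subspace estimation

Fix an efficiently computable enumeration of all pairs $(B,t)$, where $t>0$ is rational and $B$ is a $K$-tuple of rational positive definite matrices of a common size $d$.

**Algorithm 1.** *Input:* $S_1,\dots,S_K$ and the sample sizes.

1. Let $\ell=\lceil\log p\rceil$. Among the first $\ell$ pairs, keep those for which $d$, $1/t$ and all $\|B_k\|$ are at most $\ell$.
2. For each retained pair, compute an orthonormal eigenbasis $U_1,\dots,U_N\in\mathbb R^{p\times d}$ for the eigenvalues of $\mathcal H_B$ that are at most $-t$.
3. Give the pair the score $t^2\|\mathcal H_B\|^{-2}\sqrt{N/d}$.
4. For a pair of highest score, return $\hat P=\sum_{i=1}^NU_iU_i^\top$.

## Appendix B. Proofs

### B.1 Useful lemmas

We use the polar decompositions $V=Q_0(V^\top V)^{1/2}$ and $Z_k=(Z_kZ_k^\top)^{1/2}Q_k^\top$. They give
$$
p^{-1/2}VA_k^{1/2}Z_k=Q_0\Lambda_kQ_k^\top,\qquad\|\Lambda_k-\sqrt{\alpha_k}A_k^{1/2}\|=o_P(1).\tag{5}
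$$
The orthonormal frames $Q_0,\dots,Q_K$ are uniform, mutually independent, and independent of the $\Lambda_k$ and $W_k$. Also, $\max_k\|W_k\|\le C$ outside an event of probability $e^{-cp}$.

Consider the star graph with center $0$ and leaves $1,\dots,K$. Put $W_{0k}=W_k$, $W_{k0}=W_k^\top$ and $\alpha_0=1$. For a walk $\gamma=(\gamma_0,\dots,\gamma_j)$ on this graph, define the Wick product $\Psi_\gamma$ by $\Psi_{(\gamma_0)}=I$ and
$$
\Psi_{(\gamma,v)}=W_{v\gamma_j}\Psi_\gamma-\mathbb 1\{j\ge1,\ v=\gamma_{j-1}\}\,\alpha_{\gamma_j}\Psi_{(\gamma_0,\dots,\gamma_{j-1})}.
$$

**Lemma 8.** *For fixed walks $\gamma,\gamma'$ with the same endpoint,*
$$
\Big\|Q_{\gamma_0}^\top\Psi_\gamma^\top\Psi_{\gamma'}Q_{\gamma'_0}-\mathbb 1\{\gamma=\gamma'\}\prod_{i\ge1}\alpha_{\gamma_i}\,I_r\Big\|=o_P(1).
$$

*Proof.* By orthogonal invariance, $\mathbb E\Psi_\gamma^\top\Psi_{\gamma'}$ is zero if $\gamma_0\ne\gamma_0'$ and is a multiple of the identity otherwise. In Wick's formula for this multiple, only noncrossing pairings survive as $p\to\infty$. The subtracted terms cancel those that pair two factors of the same $\Psi$. Only the fully nested pairing remains. It requires $\gamma=\gamma'$ and has the stated weight.

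For unit vectors $x,y$, the function $x^\top\Psi_\gamma^\top\Psi_{\gamma'}y$ is $Cp^{-1/2}$-Lipschitz in the standard Gaussian entries on the set $\{\max_k\|W_k\|\le C\}$. It therefore deviates from its limiting mean by more than a fixed $\eta>0$ with probability at most $e^{-c_\eta p}$. A union bound over $1/4$-nets of the two $r$-dimensional unit spheres costs a factor $9^{2r}=e^{o(p)}$. ∎

The next lemma bounds the interaction of two independent sets of rotations.

**Lemma 9.** *Under Assumption 3, let $A'$ be an independent copy of $A$, and let $\theta>\rho_{\rm alg}$. For large $r$ and all $0\le m\le r^{1/3}$, we have $\mathbb E\|T_{A,A'}\|^m\le2\theta^m$.*

*Proof.* We use two known results.

- Consider a polynomial of fixed degree in independent GOE matrices of size $N$, with deterministic matrix coefficients of size $e^{o(N)}$. With high probability, its norm is at most $1+o(1)$ times its norm at free semicircular elements, with a probability bound that is uniform in the coefficients (Chen et al., 2024, Theorem 1.1).
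- Norms of fixed polynomials in independent GOE matrices converge to their free limits (Schultz, 2005). This convergence persists for coefficients in an exact $C^*$-algebra (Haagerup and Thorbjørnsen, 2005, Section 9). Matrix algebras over the $C^*$-algebra of a free semicircular family are exact.

Approximate the $g_i$ uniformly on $[-3,3]$ by polynomials. The first result, applied conditionally on $A'$, gives $\|T_{A,A'}\|\le\|\sum_k\alpha_ka_k\otimes A_k'\|+o_P(1)$. By the second, the right side tends to $\rho_{\rm alg}$.

Admissible functions satisfy $\|g(G)-g(G')\|\le C\|G-G'\|$. Gaussian concentration around the median now gives $\mathbb P(\|T_{A,A'}\|>\theta)\le e^{-cr}$. Since $\|T_{A,A'}\|\le C$, the $m$th moment is at most $\theta^m+C^me^{-cr}\le2\theta^m$. ∎

For the last two lemmas, fix $m_0\ge0$ and $m_1,\dots,m_j\ge1$ with sum $m$. Let $\mathbf w=(w_0,\dots,w_j)$ range over words of these lengths, and put $\alpha_{\mathbf w}=\prod_i\alpha_{w_i}$. Let $\kappa_{\mathbf w}$ be the joint cumulant of $\operatorname{tr}A_{w_0},\dots,\operatorname{tr}A_{w_j}$.

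**Lemma 10.** *In the setting of Lemma 9, for $m\le r^{1/3}$,*
$$
\Big(\sum_{\mathbf w}\alpha_{\mathbf w}\kappa_{\mathbf w}^2\Big)^{1/2}\le2r\,\theta^{m/2}\,j!\,(Cm^2/r)^j .
$$

*Proof.* We use the Gaussian tree formula (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995). For smooth functions $F_0,\dots,F_j$ of a centered Gaussian vector $G$, with bounded derivatives,
$$
\kappa(F_0,\dots,F_j)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathbb E_t\,\mathbb E_\Gamma\Big[\prod_{e=\{u,v\}\in\mathcal T}\partial^{(u)}_{\Gamma_e}\partial^{(v)}_{\Gamma_e}\prod_{u=0}^jF_u(G^{(u)})\Big]dt .
$$
The sum is over the $(j+1)^{j-1}\le e^jj!$ trees on $\{0,\dots,j\}$. Under $\mathbb E_t$, the $G^{(u)}$ are jointly Gaussian copies of $G$, and the correlation of two copies is the minimum of $t$ along the path joining them. The $\Gamma_e$ are further independent copies, and $\partial^{(u)}_\Gamma$ differentiates in $G^{(u)}$ along $\Gamma$. We take $G=(G_1,G_2,\dots)$ and $F_u=\operatorname{tr}A_{w_u}$.

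**Step 1: reduction to single traces.** Distribute the $2j$ derivatives among the $m$ letters, and order those that fall on the same letter. There are at most $(m+2j)^{2j}\le(3m)^{2j}$ ways to do this. Call a letter *marked* if it is differentiated.

By Duhamel's formula, one ordering of $h$ derivatives of $g(G)$ contributes
$$
\int(i\omega)^h\int e^{i\omega s_0G}\Gamma_1e^{i\omega s_1G}\cdots\Gamma_he^{i\omega s_hG}\,ds\,\hat g(d\omega),
$$
where $s$ ranges over a simplex of volume $1/h!$. The total mass of this integral is at most $\int e^{|\omega|}|\hat g|(d\omega)$, and the exponentials are unitary. For every marked letter, fix its label $k$, its summand in Assumption 3, and the variables $\omega,s$. The total weight of these choices is at most $C^j$.

Now average over the $\Gamma_e$, one edge at a time. An edge contributes zero unless both ends involve the same $G_l$. In that case we use
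$$
\mathbb E\operatorname{tr}\{(I_q\otimes\Gamma)M\}\operatorname{tr}\{(I_q\otimes\Gamma)N\}=\frac qr\sum_{x,y=1}^q\big\{\operatorname{tr}(Me_{xy}Ne_{yx})+\operatorname{tr}(Me_{xy}N^\top e_{yx})\big\},
$$
where $e_{xy}$ is a $q\times q$ matrix unit tensored with the identity. Because $\mathcal T$ is a tree, each edge joins two different traces. Transposition only reverses the order of the unmarked letters, which are symmetric.

Thus the array $(\kappa_{\mathbf w})$ is a mixture, of total mass at most $j!(Cm^2/r)^j$, of arrays $(\mathbb E_t\operatorname{tr}M_{\mathbf w})$ supported on words with prescribed marked labels. Each $M_{\mathbf w}$ is a product of contractions and of the unmarked letters $A_k^{(u)}$. Neither the contractions nor the order of the factors depends on the unmarked labels.

**Step 2: summation over words.** Introduce an independent copy of the whole family $(G^{(u)})$, denoted by primes. Then
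$$|\mathbb E_t\operatorname{tr}M_{\mathbf w}|^2=\mathbb E\operatorname{tr}(M_{\mathbf w}\otimes\overline{M'_{\mathbf w}}).$$
Summing an unmarked label with weight $\alpha_k$ produces the factor $\sum_k\alpha_kA_k^{(u)}\otimes A_k'^{(u)}$, which has the law of $T_{A,A'}$. If $h\le2j$ letters are marked, Hölder's inequality and Lemma 9 give
$$
\sum_{\mathbf w}\alpha_{\mathbf w}|\mathbb E_t\operatorname{tr}M_{\mathbf w}|^2\le C^jr^2\,\mathbb E\|T_{A,A'}\|^{m-h}\le2C^jr^2\theta^{m}.
$$
Minkowski's inequality over the mixture completes the proof. ∎

Let $y_k$ be a $p\times n_k$ matrix of indeterminates, and put $J_k=y_ky_k^\top/p$. For a polynomial in $y=(y_1,\dots,y_K)$, define $\|\sum_\nu c_\nu y^\nu\|_*^2=\sum_\nu\nu!\,c_\nu^2$. For a matrix of polynomials, sum this over the entries. Let $n_*=\min(p,n_1,\dots,n_K)$.

**Lemma 11.** *For real coefficients $c_{\mathbf w}$,*
$$
\Big\|\sum_{\mathbf w}c_{\mathbf w}J_{w_0}\prod_{i=1}^j\operatorname{tr}J_{w_i}\Big\|_*^2\le p\,j!\prod_{i=1}^j(2m_i)\;e^{2m^2/n_*}\sum_{\mathbf w}\alpha_{\mathbf w}c_{\mathbf w}^2 .
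$$

*Proof.* Each term has $2m$ factors $y$. Their column indices are contracted by a pairing $\pi_c$, whose pairs carry the labels in $\mathbf w$. Their row indices, together with the two external matrix indices, are contracted by a pairing $\pi_r$ of $2m+2$ points. We use the identity
$$\|\langle\Theta,y^{\otimes2m}\rangle\|_*^2=\sum_\sigma\langle\Theta,\sigma\Theta\rangle,$$
where $\sigma$ permutes the $2m$ factors.

For two pairings of $2N$ points, let $\delta$ be $N$ minus the number of loops in their union. For a given $\sigma$, the row indices contribute $p^{m+1-\delta(\pi_r,\sigma\pi_r)}$. In the column contraction, labels must be constant on each loop, and a loop with label $k$ contributes $n_k$. Each of the two word tuples involved determines the loop labels. By Cauchy–Schwarz, the column contribution is at most
$$n_*^{-\delta(\pi_c,\sigma\pi_c)}\,p^m\sum_{\mathbf w}\alpha_{\mathbf w}c_{\mathbf w}^2 .$$

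The union of $\pi_r$ and $\pi_c$ consists of one path with fixed endpoints and $j$ cycles of lengths $2m_i$. Hence the map $\sigma\mapsto(\sigma\pi_r,\sigma\pi_c)$ has fibers of size at most $j!\prod_i(2m_i)$. Finally, the standard count of pairings by loops gives
$$\sum_{\pi'}x^{-\delta(\pi,\pi')}=\prod_{i=0}^{N-1}(1+2i/x)\le e^{N(N-1)/x}.$$
Apply this with $x=n_*$ for $N=m+1$ and for $N=m$, and include the normalization $p^{-2m}$. ∎

### B.2 Proof of Lemma 1

Left and right multiplication by $a_k$ are commuting positive operators, so $\mathcal L\succeq0$. The $m$th root of
$$\langle1,\mathcal L^m1\rangle=\sum_{|w|=m}\alpha_w\tau(a_w^*a_w)$$
therefore converges to the top of the spectral measure of the vector $1$. For $x\in\mathcal M$,
$$\langle x,\mathcal L^mx\rangle=\sum_w\alpha_w\tau(x^*a_wxa_w^*)\le\|x\|^2\langle1,\mathcal L^m1\rangle .$$
Since $\mathcal M$ is dense in $L^2(\mathcal M)$, the limit is $\|\mathcal L\|$.

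Next, $\sum_w\alpha_w\tau(a_w)^2$ is the $m$th moment of the positive operator $\sum_k\alpha_ka_k\otimes a_k$ in the faithful state $\tau\otimes\tau$. Its $m$th root converges to the norm of that operator. The inequality follows from $\tau(a_w)^2\le\tau(a_w^*a_w)$. ∎

We may take $\mathcal M$ to be generated by the $a_k$. All $\tau(a_w)$ are real, so both norms can then be computed on real polynomials in the $a_k$.

### B.3 Proof of Lemma 2

For $\xi=(U,\Xi_1,\dots,\Xi_K)$ with $\Xi_k\in\mathbb R^{n_k\times d}$, define
$$
\mathcal W\xi=\Big(\sum_kW_k\Xi_kB_k^{1/2},\ (W_k^\top UB_k^{1/2})_k\Big),\qquad
\mathcal D\xi=\Big(U\sum_k\alpha_kB_k,\ (\Xi_kB_k)_k\Big),
$$
and put $\mathcal Q=I+\mathcal D-\mathcal W$. Completing the square gives
$$
\langle U,\mathcal H^0_BU\rangle=\min_\Xi\langle\xi,\mathcal Q\xi\rangle,\tag{6}
$$
with minimizer $\Xi_k=W_k^\top UB_k^{1/2}(I_d+B_k)^{-1}$. The same identity holds for $\mathcal H_B^S$ when $W_k$ is replaced by $W_k+Q_0\Lambda_kQ_k^\top$.

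(i) Write $\mathcal W=\sum_iz_iM_i$ with independent standard normal $z_i$. Direct calculation gives $\sum_iM_i^2=\mathcal D$. In the free model, each $z_i$ is replaced by $l_i+l_i^*$, where $l_i^*l_{i'}=\delta_{ii'}$. This turns $\mathcal Q$ into
$$\Big(I-\sum_iM_i\otimes l_i\Big)^*\Big(I-\sum_iM_i\otimes l_i\Big)\succeq0,$$
which is the easy half of the formula of Lehner (1999).

We now apply Theorem 1.2 of Bandeira, Boedihardjo and van Handel (2023). With probability at least $1-e^{-s^2}$, the spectrum of a self-adjoint Gaussian matrix of size $N$ lies within $C\{\sqrt{v\sigma}(\log N)^{3/4}+vs\}$ of that of its free model. Here $\sigma^2=\|\sum_iM_i^2\|$, and $v^2$ is the norm of the covariance matrix of the entries. In our case $\sigma^2\le C\beta$. The $M_i$ are mutually orthogonal, so $v^2\le2d\beta/p$.

Taking $s=\sqrt{\log p}$ gives the claimed bound for $\mathcal Q$. It passes to $\mathcal H_B^0$ because the minimizer in (6) satisfies $\|\Xi_k\|_F\le\|W_k\|\|U\|_F$.

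(ii) Let $F(B)$ be the supremum of $-\langle\xi,\mathcal Q\xi\rangle$ over $\|U\|\le1$ and $\|\Xi_k\|\le C$. With high probability, this set contains all the minimizers in (6). By the proof of (i), the median of $F(B)$ is $o(r)$, uniformly in $B$. As a function of the $z_i$, $F(B)$ is $C\sqrt{r/p}$-Lipschitz. Hence, for fixed $\eta>0$ and large $p$,
$$\mathbb P\{F(B)>\eta r\}\le e^{-c\eta^2pr}.$$
The tuples $(B_k^{1/2})$ have an operator-norm $\eta$-net of size $(C/\eta)^{Kr^2}=e^{o(pr)}$. Moving to a net point changes $F$ by at most $C\eta r$ when $\max_k\|W_k\|\le C$. A union bound finishes the proof. ∎

### B.4 Proof of Lemma 3

Put $R_0=R$ and $R_k=\sqrt{\alpha_k}A_k^{1/2}RB_k^{1/2}$. Define
$$
\xi_{-1}=0,\qquad\xi_0=(Q_0R_0,\dots,Q_KR_K),\qquad\xi_{j+1}=\mathcal W\xi_j-\mathcal D\xi_{j-1}.
$$
Let $\xi=\sum_{j=0}^{2m}\xi_j$, and let $U(R)$ be its first component. The two norm bounds hold whenever $\max_k\|W_k\|\le C$.

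By induction, the component of $\xi_j$ at vertex $v$ is $\sum_\gamma\Psi_\gamma Q_{\gamma_0}R_{\gamma_0}B_\gamma$. The sum is over walks of length $j$ ending at $v$, and $B_\gamma$ is the ordered product of the matrices $B_k^{1/2}$ over the traversed edges $\{0,k\}$.

We write $\approx$ for equality up to $o_P(1)\|R\|_F^2$. By Lemma 8, terms from different walks are orthogonal in this sense. The errors in that lemma are in operator norm, so this holds uniformly in $B$ and $R$.

The recursion telescopes to $\mathcal Q\xi=\xi_0-\xi_{2m+1}+\mathcal D\xi_{2m}$. Therefore
$$
\langle\xi,\mathcal Q\xi\rangle\approx\|\xi_0\|_F^2+\langle\xi_{2m},\mathcal D\xi_{2m}\rangle,\qquad\|\xi_0\|_F^2=\|R\|_F^2+\langle R,T_{A,B}R\rangle .
$$
By (5) and Lemma 8, inserting the signal adds
$$
-2\sum_k\langle U,Q_0\Lambda_kQ_k^\top\Xi_kB_k^{1/2}\rangle\approx-2\sum_k\sqrt{\alpha_k}\langle R,A_k^{1/2}R_kB_k^{1/2}\rangle=-2\langle R,T_{A,B}R\rangle .
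$$

It remains to bound
$$\|\xi_{2m}\|_F^2\approx\sum_\gamma\prod_{i\ge1}\alpha_{\gamma_i}\,\|R_{\gamma_0}B_\gamma\|_F^2 .$$
Walks starting at the center contribute $\sum_{|w|=m}\alpha_w\|RB_w\|_F^2=\operatorname{tr}T^m_{B,B}(R^\top R)$. A walk $(k_1,0,\dots,k_m,0,l)$ contributes $\alpha_w\alpha_l\|A_{k_1}^{1/2}RB_wB_l^{1/2}\|_F^2$, where $w=(k_1,\dots,k_m)$. These terms sum to at most $b\beta\sum_l\alpha_l$ times the same quantity. Now apply (6) for $\mathcal H^S_B$. ∎

### B.5 Proof of Theorem 4

(i) We use a conditional second moment, in the manner of Perry et al. (2018).

**Step 1: a comparison for uniform frames.** A uniform $N\times r$ frame $Q$ is the polar factor of a standard Gaussian matrix $\Gamma$. Moreover $\mathbb E(\Gamma\mid Q)=\zeta\sqrt NQ$, where $1-\sqrt{r/N}\le\zeta\le1$ by the standard bound on the smallest singular value. For convex $F$, Jensen's inequality gives
$$
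\mathbb EF(Q)\le\mathbb EF\{\Gamma/(\zeta\sqrt N)\}.\tag{7}
$$

**Step 2: the second moment.** Reveal $A$, the $\Lambda_k$ and the terms $\Delta_k^{1/2}Z_k'$, and condition on them. We then observe $M_k+W_k$ with $M_k=Q_0\Lambda_kQ_k^\top$. Let $M'$ be an independent copy of $M$. Put $R=Q_0^\top Q_0'$ and $\tilde A_k=\Lambda_k\Lambda_k^\top/\alpha_k$, and write $T=T_{\tilde A,\tilde A}$. Applying (7) to $Q'_1,\dots,Q'_K$ gives
$$
\mathbb E\big[e^{p\langle M,M'\rangle}\mid Q_0,Q_0'\big]\le\exp\big[\tfrac p2\{1+o(1)\}\langle R,TR\rangle\big].
$$
Fix $\eta>0$ and let $\mathcal B=\{\|R\|_F^2\ge\eta r\}$. Since $T\succeq0$ and $\|R\|\le1$, on $\mathcal B$ we have
$$
\Big(\frac{\langle R,TR\rangle}{\|R\|_F^2}\Big)^m\le\frac{\langle R,T^mR\rangle}{\|R\|_F^2}\le\frac1{\eta r}\sum_{|w|=m}\alpha_w\|\tilde A_w\|_F^2\le\frac{\rho_{\rm stat}^m+o_P(1)}{\eta}.
$$
Choose $\rho_{\rm stat}<\theta_1<\theta_2<1$, and then $m$ with $\rho_{\rm stat}\eta^{-1/m}<\theta_1$. For revealed variables in an event of high probability,
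$$
\mathbb E\big[e^{p\langle M,M'\rangle}\mathbb 1_{\mathcal B}\big]\le e^{-(\theta_2-\theta_1)\eta pr/2}\,\mathbb Ee^{\theta_2p\|R\|_F^2/2}\le e^{-(\theta_2-\theta_1)\eta pr/2}\,C^{r^2}\le e^{-cpr}.
$$
The middle inequality uses (7) for $Q_0'$ and the moment generating function of $\chi^2_{r^2}$.

**Step 3: the posterior overlap.** Let $L$ be the likelihood ratio of the observations relative to pure noise. Under the model, $\mathbb P(L<\delta)\le\delta$. Now let $M$ be the true signal and $M'$ a posterior draw. The probability of $\mathcal B\cap\{L\ge\delta\}$ is at most $\delta^{-1}$ times the expectation bounded in Step 2. Taking $\delta=e^{-cpr/2}$ shows that $\mathbb P(\mathcal B)\to0$.

As $\eta$ was arbitrary, $\langle P,P'\rangle=\|R\|_F^2=o_P(r)$, and this quantity is at most $r$. Cauchy–Schwarz, applied to the posterior mean of $P\otimes P$, gives
$$\mathbb E\operatorname{cor}(\hat P)^2\le r^{-1}\{\mathbb E\langle P,P'\rangle^2\}^{1/2}\to0.$$

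(ii) By Lemma 1, there are $s\in(0,1)$ and a real polynomial $x$ in the $a_k$, with $\tau(x^*x)=1$, such that
$$s^2\rho_{\rm stat}<1<s\langle x,\mathcal Lx\rangle .$$
Apply Lemma 3 with $B=sA$ and $R=x(A)$. Its upper bound, divided by $r$, converges to
$$1-s\langle x,\mathcal Lx\rangle+Cs^{2m}\langle1,\mathcal L^m(x^*x)\rangle ,$$
which is negative for a large fixed $m$. Since $\|U(R)\|$ is bounded, a constant multiple of $U(R)$ is feasible.

The distinct terms change each $S_k$ by a matrix of bounded norm and rank $o(r)$, so they change the objective by $o(r)$. Hence $\langle\hat U,\mathcal H_{\hat B}\hat U\rangle\le-cr$ with high probability. By (4) and Lemma 2(ii), $\|P^+\hat U\|_F^2\ge cr$. It follows that $\langle\hat P_{\rm full},P\rangle\ge cr-o(r)$, while $\|\hat P_{\rm full}\|_F\le\sqrt r$. ∎

### B.6 Proof of Theorem 5

**Step 1: a high score certifies correlation.** By Lemma 2(i) and a union bound, with high probability $\mathcal H^0_B\succeq-t/2$ for every retained pair. Then (4) gives $\|P^+U_i\|_F\ge t/(4\|\mathcal H_B\|)$ for every $i$. Bessel's inequality gives $\|\hat P\|\le d$, and $\operatorname{tr}\hat P=N$, so $\|\hat P\|_F^2\le dN$. Consequently
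$$
\operatorname{cor}(\hat P)\ge\frac{\text{score}}{16\sqrt r}-\frac{\|P^+-P\|_F}{\sqrt r}=\frac{\text{score}}{16\sqrt r}-o(1).
$$

**Step 2: one fixed pair has score of order $\sqrt r$.** Compress left multiplication by $a_k$ to the finite-dimensional space of real polynomials of degree at most $h$, and call the resulting matrix $B_k^\circ$. It is positive semidefinite. As $h$ increases, $\|T_{B^\circ,B^\circ}\|$ increases to $\rho_{\rm alg}$, so we can fix $h$ with $\rho^\circ=\|T_{B^\circ,B^\circ}\|>1$. Compression cannot increase a norm, so $\|\sum_k\alpha_ka_k\otimes B_k^\circ\|\ge\rho^\circ$.

Choose $s$ with $s^2\rho^\circ<1<s\rho^\circ$. A rational positive definite tuple $B$ close to $sB^\circ$ then satisfies, for some $\eta>0$,
$$\|T_{B,B}\|<1,\qquad\Big\|\sum_k\alpha_ka_k\otimes B_k\Big\|>1+2\eta .$$
By Assumption 2, the empirical spectral distribution of $T_{A,B}$ converges to the distribution of $\sum_k\alpha_ka_k\otimes B_k$ in a faithful trace. Hence, with high probability, $T_{A,B}\succeq1+2\eta$ on a subspace of dimension at least $cr$.

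We also have
$$\operatorname{tr}T^m_{B,B}(R^\top R)\le\sqrt d\,\|T_{B,B}\|^m\|R\|_F^2 .$$
For a large fixed $m$, Lemma 3 therefore gives $\langle U(R),\mathcal H^S_BU(R)\rangle\le-\eta\|R\|_F^2$ on this subspace. In particular, $R\mapsto U(R)$ is injective there. By the minimax principle, $\mathcal H_B^S$ has at least $cr$ eigenvalues that are at most $-\eta/C_m^2$.

The difference $\mathcal H_B-\mathcal H^S_B$ has rank $o(r)$, and $\|\mathcal H_B\|\le C$ with high probability. Thus, for a rational $t<\eta/C_m^2$, the pair $(B,t)$ has score at least $c\sqrt r$. This pair is retained for all large $p$, and Step 1 applies.

The algorithm performs $O(\log p)$ eigendecompositions of size $O(p\log p)$, so it runs in polynomial time. ∎

### B.7 Proof of Theorem 6

Conditioning on the terms $\Delta_k^{1/2}Z_k'$ does not increase the degree of $f$, so we may assume $\Delta_k=0$. Since $\mathbb E\|VV^\top-P\|_F^2=r(r+1)/p$, it suffices to show that
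$$\mathbb E\langle f,VV^\top\rangle\le Crp^{-1/2}\{\mathbb E\|f\|_F^2\}^{1/2}.$$

Theorem 2.2 of Schramm and Wein (2022) concerns a signal $M$ observed in independent standard Gaussian noise. For a scalar target $x$ and a polynomial $f$ of degree at most $D$ in the observation, it states that
$$(\mathbb Efx)^2\le\mathbb Ef^2\sum_{|\nu|\le D}\kappa_\nu^2/\nu!,$$
where $\kappa_\nu$ is the joint cumulant of $x$ and the entries of $M$ listed in the multi-index $\nu$.

Apply this entrywise with $M_k=VA_k^{1/2}Z_k$ and $D=\lfloor r^{1/3}\rfloor$. We obtain $\mathbb E\langle f,VV^\top\rangle\le\|\Phi_{\le D}\|_*\{\mathbb E\|f\|_F^2\}^{1/2}$, where $\Phi_{\le D}$ is the truncation to degree $D$ of the formal power series
$$\Phi(y)=\frac{\mathbb E[VV^\top e^{\langle y,M\rangle}]}{\mathbb E[e^{\langle y,M\rangle}]}.$$

Put $\mathcal J=\sum_kJ_k\otimes A_k$. Integrating over the $Z_k$ turns $e^{\langle y,M\rangle}$ into $\exp(\frac p2\langle V,\mathcal JV\rangle)$. Integrating over $V$ then gives the factor $\det(I-\mathcal J)^{-1/2}$ and the tilted covariance $p^{-1}(I-\mathcal J)^{-1}$. Thus $\Phi=\mathbb E_A[F_0e^F]/\mathbb E_A[e^F]$, where
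$$
F_0=\frac1p\sum_{|w|\ge0}J_w\operatorname{tr}A_w,\qquad F=\sum_{|w|\ge1}\frac{\operatorname{tr}J_w\operatorname{tr}A_w}{2|w|}.
$$
Expanding this ratio in cumulants with respect to $A$ gives
$$
\Phi=\frac1p\sum_{j\ge0}\ \sum_{m_0,\dots,m_j}\frac1{j!\prod_{i\ge1}(2m_i)}\sum_{\mathbf w}\kappa_{\mathbf w}\,J_{w_0}\prod_{i=1}^j\operatorname{tr}J_{w_i}.
$$

A term of total length $m$ has degree $2m$, so only $m\le r^{1/3}$ contributes to $\Phi_{\le D}$. For such $m$, the factor $e^{2m^2/n_*}$ is bounded. Given $m$ and $j$, there are $\binom mj\le m^j/j!$ choices of lengths. Fix $\theta\in(\rho_{\rm alg},1)$. The triangle inequality and Lemmas 10 and 11 yield
$$
\|\Phi_{\le D}\|_*\le\frac{Cr}{\sqrt p}\sum_{m\le r^{1/3}}\theta^{m/2}\sum_{j\ge0}\frac{(Cm^3/r)^j}{\sqrt{j!}}\le\frac{Cr}{\sqrt p}.
$$
This proves the first claim. The second follows by expanding $\mathbb E\|f-P\|_F^2$ and minimizing over $\mathbb E\|f\|_F^2$. ∎

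### B.8 Proof of Theorem 7

(i) Here $\mathcal L^m1=(\sum_k\alpha_ka_k^2)^m$, which gives $\rho_{\rm stat}$. The operator $\sum_k\alpha_ka_k\otimes a_k$ is multiplication by $\sum_k\alpha_k\lambda_k\lambda_k'$, with $\lambda$ and $\lambda'$ in the joint spectrum. By Cauchy–Schwarz, its supremum is attained with $\lambda=\lambda'$.

(ii) By scaling, take $\alpha_1=\alpha_2=1$.

**Step 1: the pair.** Let $s_{ij}$, $1\le i<j\le4$, be free semicircular elements. Let $\psi$ be a continuous function that maps the semicircle law to the uniform law on $[0,2\pi]$. Put
$$
u_{ij}=\begin{pmatrix}\cos\psi(s_{ij})&-\sin\psi(s_{ij})\\ \sin\psi(s_{ij})&\cos\psi(s_{ij})\end{pmatrix},\qquad u_{ji}=u_{ij}^*,\qquad u_{ii}=1.
$$
For $i<j$, these are simultaneously equivalent to $e^{\mathrm i\psi(s_{ij})}\oplus e^{-\mathrm i\psi(s_{ij})}$. Every nontrivial reduced word in them therefore has trace zero.

Let $h$ be the $4\times4$ block matrix with off-diagonal entries $u_{ij}$ and zero diagonal. For distinct angles $\varphi_1,\dots,\varphi_4\in(0,\pi/2)$, set
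$$a_1=\operatorname{diag}(\cos\varphi_i),\qquad a_2=\operatorname{diag}(\sin\varphi_i)+\epsilon h .$$

**Step 2: expansion in $\epsilon$.** Both operators in Lemma 1 have the form $T_0+\epsilon T_1+\epsilon^2T_2$. We treat them together, reading the second tensor factor as right multiplication in the case of $\mathcal L$.

On block $(i,j)$, $T_0$ equals $\cos(\varphi_i-\varphi_j)$. Its top eigenvalue $1$ is isolated, and the corresponding projection $\Pi$ is onto the blocks with $i=j$. Since $h$ has zero diagonal, $\Pi T_1\Pi=0$. A Schur complement shows that the norm is $1+\epsilon^2\sup\operatorname{spec}(T_{\rm eff})+O(\epsilon^3)$, where
$$T_{\rm eff}=\Pi T_2\Pi+\Pi T_1(1-T_0)^{-1}T_1\Pi .$$
The $(i,j)$ entry of $T_{\rm eff}$ is $t_{ij}\,u_{ij}\otimes u_{ij}$ in the case of $\rho_{\rm alg}$, and is the map $x\mapsto t_{ij}u_{ij}xu_{ij}^*$ in the case of $\rho_{\rm stat}$. The coefficients are
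$$
t_{ij}=1+\frac{2\sin\varphi_i\sin\varphi_j}{1-\cos(\varphi_i-\varphi_j)}\quad(i\ne j),\qquad t_{ii}=\sum_{j\ne i}\frac{2\sin^2\varphi_i}{1-\cos(\varphi_i-\varphi_j)} .
$$

**Step 3: comparison.** Let $\lambda$ and $v>0$ be the Perron eigenvalue and eigenvector of $(t_{ij})$. In the case of $\rho_{\rm stat}$, the element $\operatorname{diag}(v_i)$ is an eigenvector of $T_{\rm eff}$ with eigenvalue $\lambda$.

In the case of $\rho_{\rm alg}$, nontrivial reduced words in the $u_{ij}\otimes u_{ij}$ again have trace zero. Thus $T_{\rm eff}$ has the spectrum of the lift $\tilde t$ of $(t_{ij})$ to the universal cover of the complete graph on four vertices. This cover is the 3-regular tree. For square-summable $\phi$ on the tree,
$$
\lambda\|v\phi\|^2-\langle v\phi,\tilde t(v\phi)\rangle=\sum_{\text{edges }\{x,y\}}\tilde t_{xy}v_xv_y\{\phi(x)-\phi(y)\}^2\ge c\|v\phi\|^2,
$$
because the Laplacian of the tree is at least $3-2\sqrt2$. Hence $\rho_{\rm stat}-\rho_{\rm alg}\ge c\epsilon^2-O(\epsilon^3)>0$ for small $\epsilon$.

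Finally, approximate $\cos\psi$ and $\sin\psi$ uniformly on $[-2,2]$ by trigonometric polynomials bounded by one. Both strengths are continuous in operator norm by Lemma 1, so the strict inequality persists. Replacing the $s_{ij}$ by independent GOE matrices gives a model that satisfies Assumption 3 with $q=8$. For small $\epsilon$, it is positive definite and within $C\epsilon$ of the commuting model $\epsilon=0$.

(iii) The lower bounds follow by testing the two operators on $1\otimes1$ and on $1$.

For the upper bounds, realize the $a_k$ on the free product Hilbert space. Let $\Pi_k$ project onto the reduced words that begin with a letter from the $k$th algebra. These projections are mutually orthogonal, and $(1-\Pi_k)a_k(1-\Pi_k)=\mu_1(1-\Pi_k)$.

Let $c_k$ be positive operators and $u$ a unit vector. In the $k$th term of $\sum_k\|(a_k\otimes c_k)^{1/2}u\|^2$, split $u=(1-\Pi_k)u+\Pi_ku$. Minkowski's inequality gives
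$$
\Big\|\sum_ka_k\otimes c_k\Big\|^{1/2}\le\Big\|\mu_1\sum_kc_k\Big\|^{1/2}+\big(\beta\max_k\|c_k\|\big)^{1/2}.
$$
With $c_k=1$, this gives $\|\sum_ka_k\|^{1/2}\le\sqrt{K\mu_1}+\sqrt\beta$. With $c_k=a_k$, it then gives the bound on $\rho_{\rm alg}$.

Since $\mathcal L$ preserves order, $\mathcal L^m1\preceq\|\mathcal L1\|^m$, and so $\rho_{\rm stat}\le\alpha\|\sum_ka_k^2\|$. The displayed inequality, applied to the $a_k^2$ with $c_k=1$, gives the bound on $\rho_{\rm stat}$. ∎

## References

Abdesselam, A. and Rivasseau, V. (1995). Trees, forests and jungles: a botanical garden for cluster expansions. In *Constructive Physics*, Lecture Notes in Physics 446.

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Baharav, T., Nicol, P., Irizarry, R. and Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

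Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Belinschi, S. and Capitaine, M. (2022). Strong convergence of tensor products of independent G.U.E. matrices. arXiv:2205.07695.

Bordenave, C. and Collins, B. (2023). Norm of matrix-valued polynomials in random unitaries and permutations. arXiv:2304.05714.

Brydges, D. and Kennedy, T. (1987). Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.* 48.

Chen, C.-F., Garza-Vargas, J. and van Handel, R. (2024). A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

Connes, A. (1976). Classification of injective factors. *Ann. of Math.* 104.

Di Francesco, P., Golinelli, O. and Guitter, E. (1997). Meander, folding, and arch statistics. *Math. Comput. Modelling* 26.

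Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Flury, B. (1984). Common principal components in $k$ groups. *J. Amer. Statist. Assoc.* 79.

Franks, A. and Hoff, P. (2019). Shared subspace models for multi-group covariance estimation. *J. Mach. Learn. Res.* 20.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.

Hayes, B. (2022). A random matrix approach to the Peterson–Thom conjecture. *Indiana Univ. Math. J.* 71.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

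Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.

Rivasseau, V. (2007). Constructive matrix theory. *J. High Energy Phys.* 2007(09).

Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields* 131.

Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. *Proc. 57th ACM Symposium on Theory of Computing.*

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Yoon, C., Kim, M., Jung, S. and Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.
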